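# A Worst-Case Limit to Offline Nonlinear Acceleration of Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Offline nonlinear acceleration builds a better model from the trajectory of a stochastic gradient method, without altering the run. On non-convex functions with Lipschitz gradient and Hessian, plain averaging finds an $\varepsilon$-stationary point in $O(\varepsilon^{-7/2})$ steps. One may hope that signed, data-dependent weights do better on smoother functions, as online extrapolation does. We prove that they do not, in the worst case, for two families of methods. The first has bounded, adaptively chosen step sizes and momentum with bounded memory. The second consists of the heavy-ball and Nesterov methods with any bounded constant step size and any constant momentum below one. For every order of smoothness, with bounded noise and in high dimension, no function of the trajectory reliably finds an $\varepsilon$-stationary point before $\Omega(\varepsilon^{-7/2})$ steps. When the third derivative is Lipschitz, online extrapolation is therefore polynomially faster than any post-processing of these methods.

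## 1 Introduction

Training a neural network by stochastic gradient descent (SGD) produces a long sequence of parameters, and a combination of them is often better than the last one. Uniform averaging is the simplest choice [10]. Scieur, Oyallon, d'Aspremont and Bach [16] proposed to use the signed, adaptive weights of regularized nonlinear acceleration (RNA) [15] on top of SGD with momentum. They proved an optimal rate for noiseless quadratics and observed gains on deep networks. Their work leaves a basic question open: on noisy non-convex problems, can offline extrapolation converge at a better rate than averaging?

Little is known about extrapolation beyond quadratics. Explicit bounds for constrained Anderson acceleration treat the nonlinearity as a perturbation [2]. For deterministic gradient descent on smooth convex functions, the known gains from post-processing are of lower order [13, 12].

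In the stochastic non-convex setting, the usual goal is a point with $\|\nabla f(x)\|\le\varepsilon$. SGD finds one in $O(\varepsilon^{-4})$ steps [8]. With a Lipschitz Hessian and bounded, dispersive noise, an average of its iterates needs only $\tilde O(\varepsilon^{-7/2})$ steps [7], and the authors of [7] ask whether SGD can be faster. Online extrapolation, which moves the points where gradients are evaluated, attains the same exponent [5]. It keeps improving with smoothness, reaching $\tilde O(\varepsilon^{-3-1/p})$ when the $p$-th derivative is Lipschitz [9], because signed weights cancel successive Taylor terms. The same cancellation could be expected to work offline.

The closest lower bounds do not rule this out. Drori and Shamir [6] prove $\Omega(\varepsilon^{-4})$ for SGD with nonnegative aggregation weights, but without a Lipschitz Hessian. With a Lipschitz Hessian and general step sizes, they prove $\Omega(\varepsilon^{-3})$ without aggregation. The algorithm-independent bound of [1] is also $\Omega(\varepsilon^{-3})$. In view of [9], no algorithm-independent bound can reach the exponent $7/2$ when $p\ge3$.

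We show that $\varepsilon^{-7/2}$ is nevertheless the limit of offline acceleration at every order of smoothness, for the two families of methods defined in Section 2.1. They include the training pipelines of [16], gradient clipping, and constant momentum arbitrarily close to one. The output may be any function of the trajectory. The result is a worst-case statement, with bounded noise and dimension polynomial in $1/\varepsilon$. In the proof, noise holds the method in a large region that contains no approximate stationary point, so that even exact knowledge of the function on this region does not help.

## 2 Offline Nonlinear Acceleration

### 2.1 Stochastic gradient methods

Fix an integer $p\ge2$ and constants $L,\Delta,\sigma>0$ and $\Gamma\ge1$. Let $\mathcal F_p$ be the set of functions $f$, on any Euclidean space, such that

$$\|D^jf(x)\|\le L\quad\text{for all } x \text{ and } 2\le j\le p+1,\qquad f(0)-\inf f\le\Delta .$$

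A method starts at $y_0=0$ and receives $g_k=\nabla f(y_k)+\xi_k$ at step $k$. The noise $\xi_k$ has mean zero given the past, and $\|\xi_k\|\le\sigma$.

**Momentum.** The standard iteration is

$$y_{k+1}=y_k+\beta(y_k-y_{k-1})-h_kg_k-\nu(h_kg_k-h_{k-1}g_{k-1}),\tag{1}$$

with $y_{-1}=y_0$, $g_{-1}=0$, $h_k>0$ and $0\le\nu\le\beta<1$. It is the heavy-ball method for $\nu=0$ and Nesterov's method for $\nu=\beta$. Unrolling it gives

$$y_k=-\sum_{j<k}H_{k-j}\,h_jg_j,\qquad 0<H_n=\frac{1-\beta^n}{1-\beta}+\nu\beta^{n-1}\le2\min\Big\{n,\frac1{1-\beta}\Big\}.\tag{2}$$

**Family (A): adaptive steps, bounded memory.** These methods have the form

$$z_{k+1}=z_k-\gamma_kg_k,\qquad y_k=z_k+\sum_{j<k}\theta_{kj}\gamma_jg_j,\qquad z_0=0,\tag{3}$$

where, writing $t_k=\sum_{j<k}\gamma_j$,

$$0<\gamma_k\le\Gamma,\qquad|\theta_{kj}|\le\Gamma e^{-(t_k-t_{j+1})/\Gamma}.\tag{4}$$

The step $\gamma_k$ may be any function of $g_0,\dots,g_{k-1}$ and $\|g_k\|$. The coefficients $\theta_{kj}$ may be any functions of $g_0,\dots,g_{k-1}$.

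By (2), iteration (1) has $\gamma_j=h_j/(1-\beta)$ and $0\le\theta_{kj}\le\beta^{k-j}$. It belongs to (A) whenever $h_k\le\Gamma(1-\beta)^2$. For fixed momentum, this covers every bounded schedule, as well as clipping and AdaGrad-norm. The implementation in which a preset non-increasing rate $h_k$ multiplies a momentum buffer is also covered, with $\gamma_j=\sum_{n\ge j}\beta^{n-j}h_n$ and $\theta_{kj}=\beta^{k-j}\gamma_k/\gamma_j$.

**Family (B): constant steps, arbitrary momentum.** These are the iterations (1) with $h_k=h\le\Gamma$. The parameters $h,\beta,\nu$ may depend on $\varepsilon$ in any way.

### 2.2 Extrapolation algorithms

An *offline scheme* is any measurable, possibly randomized, map from $(y_k,g_k)_{k<T}$ to a point $x_{\rm extr}$. One example is the following version of RNA. It differs from that of [16] by combining epoch averages in place of end-of-epoch parameters.

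> **Algorithm 1** RNA on epoch averages
>
> **Input:** Averages $\bar y_1,\dots,\bar y_N$ and $\bar g_1,\dots,\bar g_N$ of the iterates and stochastic gradients over $N$ consecutive epochs. Regularization $\alpha>0$.
>
> Form $R=[\bar g_1,\dots,\bar g_N]$.
>
> Minimize $\|Rc\|^2+\alpha\|R\|^2\|c\|^2$ subject to $\mathbf 1^Tc=1$, taking $c$ uniform if $R=0$.
>
> **Output:** $x_{\rm extr}=\sum_ic_i\bar y_i$.

Comparing with uniform weights gives $\|c\|_1\le\sqrt{1+1/\alpha}$.

**Intuition.** Consider SGD with step $\gamma$ on the cubic $-\eta u+\frac12(\lambda+u)\|v\|^2$. Noise keeps $\|v\|^2$ of order $\gamma\sigma^2/\lambda$, which pushes $u$ backwards. This is the known drift of SGD towards flat regions [4, 11]. For $\lambda\approx\sqrt\eta$, it cancels the slope $\eta$ as soon as $\gamma\sigma^2\gtrsim\eta^{3/2}$. With smaller steps, descending a ramp of length $1/\eta$ takes $\eta^{-7/2}$ iterations.

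This cubic does not yet give a lower bound. It has saddle points at $u=-\lambda$, $\|v\|^2=2\eta$, which extrapolation could locate. They also lie too close to the trajectory to be erased by a local modification with bounded higher derivatives. We remove them in two ways.

* For (A), we add a term $\frac12v^TBv$ with a matrix variable $B$. Its gradient $\frac12vv^T$ is large wherever the slope is cancelled. It has little effect on the run, because $v$ keeps changing direction.
* For (B), we pair each direction with one of negative curvature, so that the two eigenvalues avoid crossing zero.

In both cases, as in [6], each step receives noise in a new coordinate.

## 3 Optimal Convergence Rate for Smooth Non-Convex Functions

### 3.1 Convergence Bounds

We first record that the rate $\varepsilon^{-7/2}$ is attainable in our setting. The argument is a stochastic version of the averaging argument of [14], and rates of this order appear in [7, 18].

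**Proposition 3.1.** *Let $f\in\mathcal F_2$ and let $\varepsilon$ be small. Set $K=\lceil\varepsilon^{-2}\rceil$ and run (1) for $T=\lceil\varepsilon^{-7/2}\rceil$ steps with $\nu=0$, $\beta=1-1/K$ and $h=\varepsilon^{3/2}/K$. Take $N$ consecutive epochs of length $K$, starting at a uniformly random index $k_0\in\{0,\dots,T-NK\}$. For any data-dependent weights with $\mathbf 1^Tc=1$ and $\|c\|_1\le C_0$,*

$$\mathbb E\,\Big\|\nabla f\Big(\sum_ic_i\bar y_i\Big)\Big\|=O(\varepsilon),$$

*with a constant depending only on $L,\Delta,\sigma,N,C_0$. This applies to plain averaging and to Algorithm 1.*

**Proof.** Let $d_k=y_k-y_{k-1}$ and $\gamma=hK$. The conditional mean of $d_{k+1}$ is $\hat d=\beta d_k-h\nabla f(y_k)$, and

$$h\langle\nabla f(y_k),\hat d\rangle\le\tfrac\beta2\|d_k\|^2-\big(1-\tfrac\beta2\big)\|\hat d\|^2 .$$

The conditional variance of $d_{k+1}$ is at most $h^2\sigma^2$. Hence $V_k=f(y_k)+\frac\beta{2h}\|d_k\|^2$ satisfies

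$$\mathbb EV_{k+1}\le\mathbb EV_k-\Big(\frac1\gamma-\frac L2\Big)\mathbb E\|d_{k+1}\|^2+h\sigma^2 .$$

Since $Th=O(1)$, summing gives $\sum_k\mathbb E\|d_k\|^2=O(\gamma)$. Therefore $\mathbb E\|d_{k_0+j}\|^2=O(\varepsilon^5)$ for $0\le j\le NK$.

For an epoch starting at $n$, we have $\gamma\bar g_i=d_n-d_{n+K}-\frac1K\sum_{k=n}^{n+K-1}d_k$, so $\mathbb E\|\bar g_i\|=O(\varepsilon)$. The averaged noise has expected norm at most $\sigma/\sqrt K$. The epoch averages of the true gradients thus have expected norm $O(\varepsilon)$.

The diameter $D$ of the iterates in the window satisfies $\mathbb ED^2=O(K^2\varepsilon^5)=O(\varepsilon)$. By Taylor expansion at $y_{k_0}$, the gradient at $\sum_ic_i\bar y_i$ differs from the corresponding combination of averaged true gradients by at most $\frac L2(C_0^2+C_0)D^2$. ■

Our main result is the converse.

**Theorem 3.2.** *There are $c,C,\varepsilon_0>0$, depending only on $p,L,\Delta,\sigma,\Gamma$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $T\le c\,\varepsilon^{-7/2}$. For every method in family (A) or (B) and every offline scheme, there are a $C^\infty$ function $f\in\mathcal F_p$, in dimension polynomial in $1/\varepsilon$, and conditionally centered noise bounded by $\sigma$, such that*

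$$\mathbb P\big(\|\nabla f(x_{\rm extr})\|\le\varepsilon\big)\le C\varepsilon .$$

*For family (B), the noise vectors are independent and do not depend on the query points.*

**Proof.** We reduce the theorem to two constructions, given in Sections 3.2 and 3.3.

*Ramps.* Let $\eta>0$ be small and $\ell=1/\eta$. Take the triangle wave with slopes $\pm1$ that equals $-u$ on $[-2\ell,2\ell]$ and has corners at $2\ell+4\ell\mathbb Z$. Let $r$ be its convolution with a fixed even mollifier supported in $(-1,1)$. For integers $0\le i\le\ell/3$, put

$$r_i(u)=r(u-2i)-2i,\qquad E_i=2\ell+2i+4\ell\mathbb Z+(-1,1).$$

Then $r_i(u)=-u$ on $[-\ell,\ell]$, $|r_i|\le3\ell$, and $|r_i'|=1$ outside $E_i$. The sets $E_i$ are disjoint, and the derivatives of $r_i$ are bounded independently of $\eta$.

*Required properties.* We will build smooth functions $F_i$, with a distinguished coordinate $u$, such that:

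* **(P1)** The derivatives of $F_i$ of orders $2$ to $p+1$, and the gap $F_i(0)-\inf F_i$, are bounded by a constant $C_p$ depending only on $p$.
* **(P2)** $\|\nabla F_i\|\ge\eta/3$ wherever $u\notin E_i$.
* **(P3)** The $F_i$ coincide on the slab $|u|<\ell$. For some noise that does not depend on $i$, the first $T$ queries stay in this slab, provided $T\le c'\eta^{-7/2}$, where $c'>0$ depends only on $\Gamma$.

*Scaling.* Set

$$\delta=\frac1{400\Gamma^2},\qquad a=\min\Big\{\frac L{C_p},\frac\Delta{C_p},\frac\sigma2,\frac\delta\Gamma\Big\},\qquad\eta=\frac{4\varepsilon}a,\qquad f_i=aF_i\in\mathcal F_p .$$

A run on $f_i$ is a run on $F_i$ with step sizes multiplied by $a$ and noise divided by $a$. When proving (P3), we may therefore use noise of norm up to $\sigma/a\ge2$. We may also assume $h\le\delta$ in family (B), and in family (A)

$$\gamma_k\le\delta,\qquad|\theta_{kj}|\le\Gamma e^{-(t_k-t_{j+1})/\delta}.\tag{5}$$

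*Conclusion.* By (P3), the law of $x_{\rm extr}$ is the same for all $i$. By (P2), the sets $\{\|\nabla f_i\|\le\varepsilon\}$ are disjoint. There are at least $1/(3\eta)$ of them, so one has probability at most $3\eta$. ■

Both constructions use two fixed smooth functions on $\mathbb R$:

* $\rho$ is non-increasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\rho'|\le2$.
* $s$ satisfies $s(t)=t$ on $[-\frac12,\frac12]$, $|s|\le1$ and $0\le s'\le1$, with $s'$ compactly supported.

### 3.2 Adaptive Step Sizes

We now construct the functions for family (A). Let

$$\kappa=16000\,\Gamma,\qquad\lambda=\Lambda\sqrt\eta,\qquad\gamma_*=\kappa\eta\lambda .$$

Below, $C_*$ denotes constants that depend only on $\Gamma$. We choose $\Lambda$ large compared with these constants, and then take $\eta$ small.

**The functions.** The variables are a scalar $u$, a vector $v$, and a symmetric matrix $B$ acting on $v$, with the Frobenius norm. The coordinates of $v$ are indexed by pairs $(j,c)$ with $0\le j<T$ and $c\in\lambda\mathbb Z\cap[-\ell,\ell]$. Let $A(u)$ be diagonal, with entry $s(u-c)$ at $(j,c)$. We also add $T$ padding coordinates, on which the functions do not depend.

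Fix $\psi,\chi\in C_c^\infty(\mathbb R)$ as follows. We take $\psi(t)=t$ on $[-6,6]$. We take $\chi$ supported in $[-6,6]$ and equal to $1$ on $[-1,1]$, with $0\le\chi\le1$ and $|\chi'|\le\frac14$. Applying these functions to the spectrum of $B$, define

$$F_i=\eta r_i(u)+\tfrac12\rho(\|v\|^2)\Big[v^T\psi(B)v+v^T\chi(B)A(u)\chi(B)v\Big].\tag{6}$$

**Lemma 3.3.** *The functions (6) satisfy (P1) and (P2).*

**Proof.** By Duhamel's formula, the $n$-th derivative of $B\mapsto e^{\mathrm itB}$ in unit directions has operator norm at most $|t|^n$. Fourier inversion then bounds every derivative of $\psi(B)$ and $\chi(B)$ in operator norm, independently of the dimension. The derivatives of $A(u)$ are bounded too, and $\rho$ restricts $v$ to a ball. This gives (P1).

For (P2), let $P$ be the spectral projector of $B$ on $[-6,6]$. Put $w=Pv$ and $Z=\rho(\|v\|^2)\|w\|^2$. Since $\chi(B)v=\chi(B)w$, for $u\notin E_i$ we have

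$$|\partial_uF_i|\ge\eta-Z/2 .$$

If $w\ne0$, differentiate in $B$ along the unit direction $E=ww^T/\|w\|^2$. In an eigenbasis of $B$, the derivative of a matrix function multiplies each entry of $E$ by the corresponding divided difference [3, Theorem V.3.3]. As $E=PEP$, we get $D\psi(B)[E]=E$. Similarly, $D\chi(B)[E]$ is supported on the range of $P$ and has Frobenius norm at most $\frac14$. Since $\|A(u)\|_{\rm op}\le1$, the directional derivative of $F_i$ is at least $\frac Z2(1-2\cdot\frac14)=Z/4$. Hence

$$\|\nabla F_i\|\ge\max\{\eta-Z/2,\;Z/4\}\ge\eta/3.\qquad■$$

On the open set $\Omega=\{|u|<\ell,\ \|v\|<1,\ \|B\|_{\rm op}<1\}$, every $F_i$ equals $-\eta u+\frac12v^T(A(u)+B)v$. Its gradient there is

$$\Big(-\eta+\tfrac12v^TA'(u)v,\quad(A(u)+B)v,\quad\tfrac12vv^T\Big).\tag{7}$$

**The noise.** Write $(u_k,v_k,B_k)$ for the components of $y_k$, and $\bar u_k,\bar v_k$ for those of $z_k$. Let $m_k=\max_{j\le k}\bar u_j$.

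We will keep $\|g_k\|=\sigma/a$ at every step, so that $\gamma_k$ is determined by the past. We *kick* at step $k$ if

$$\gamma_k\ge\gamma_*\qquad\text{and}\qquad\bar u_k\ge m_k-\lambda .$$

A kick is a noise $\pm b_k/\gamma_k$, with a fair sign, in the coordinate $(k,c_k)$, where

$$b_k^2=\kappa\eta\lambda\gamma_k,\qquad c_k=\lambda\big(\lfloor m_k/\lambda\rfloor-7\big).$$

Its size is at most $1$, because $\gamma_k\ge\gamma_*$. At every step, we also put symmetric noise in the $k$-th padding coordinate, of the size that makes $\|g_k\|=\sigma/a$. The proof below shows that the true gradient has norm at most $1$ and is orthogonal to both noise directions. This size therefore exists, and $\|\xi_k\|\le\sigma/a$.

**Lemma 3.4.** *If $T\le\eta^{-7/2}/(32\kappa\Lambda)$, all $T$ queries lie in $\Omega$. In particular, (P3) holds.*

**Proof.** Let $\omega(t)=(1+\lambda t)^{-2}$ and $\omega_{l,j}=\omega(t_l-t_{j+1})$. For $t,t'\ge0$,

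$$\omega(t)\omega(t')\le\omega(t+t'),\qquad\omega(t)\omega(t')\le4\,\omega(t+t')\big(\omega(t)+\omega(t')\big).\tag{8}$$

A Riemann sum with mesh at most $\delta$ of a decreasing function $\phi\ge0$ on $[0,\infty)$ is at most $\delta\phi(0)+\int_0^\infty\phi$. For $\lambda\delta\le\frac14$, this fact, (5) and $1/\omega(t)\le e^{2\lambda t}$ give

$$\sum_{j<l}\gamma_j\omega_{l,j}\le\frac2\lambda,\qquad\sum_{l\ge n}\gamma_l\,\omega(t_l-t_n)\le\frac2\lambda,\tag{9}$$

$$|\theta_{lj}|\le\Gamma\omega_{l,j},\qquad\sum_{n<l}\frac{\gamma_n|\theta_{ln}|}{\omega(t_l-t_n)}\le6\Gamma\delta.\tag{10}$$

If step $j$ was a kick, let $v_l(j)$ and $\bar v_l(j)$ denote the entries in coordinate $(j,c_j)$. We prove the following by induction on $l$.

* **(I1)** $y_l\in\Omega$, and $v_l,\bar v_l$ vanish in all coordinates not kicked before step $l$.
* **(I2)** For each kick $j<l$, $|\bar v_l(j)|\le4\Gamma b_j\omega_{l,j}$ and $|v_l(j)|\le6\Gamma b_j\omega_{l,j}$.
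* **(I3)** $\bar u_l\ge m_l-2\lambda$, $|u_l-\bar u_l|\le\lambda$ and $m_l\le\ell/2$.

These statements hold for $l=0$. Assume them for all $l\le k$.

*Step 1: the matrix $B$ has little effect.* For $n\le l\le k$, (I2) and (9) give

$$|\langle v_n,v_l\rangle|\le36\Gamma^2\,\omega(t_l-t_n)\sum_{j<n}\kappa\eta\lambda\gamma_j\omega_{n,j}\le C_*\eta\,\omega(t_l-t_n).\tag{11}$$

By (3) and (7), for $l\le k+1$,

$$B_l=-\tfrac12\sum_{n<l}(1-\theta_{ln})\gamma_nv_nv_n^T .$$

The nonzero eigenvalues of $\sum_n\gamma_nv_nv_n^T$ are those of the matrix $(\gamma_{n'}\langle v_n,v_{n'}\rangle)_{n,n'}$. Bounding its absolute row sums with (9) and (11) gives $\|B_l\|_{\rm op}\le C_*\eta/\lambda<1$.

The rows of $B_l$ at unkicked coordinates vanish. The gradient is therefore zero in these coordinates, and they stay at zero until they are kicked. By (7) and (11), the gradient also has norm at most $1$.

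For a kick $j<l\le k$, (8), (9) and (11) give

$$|(B_lv_l)(j)|\le C_*\eta\,b_j\sum_{j<n<l}\gamma_n\omega_{n,j}\,\omega(t_l-t_n)\le C_*\frac\eta\lambda\,b_j\omega_{l,j}\le\lambda b_j\omega_{l,j}.\tag{12}$$

The last inequality uses $\eta/\lambda=\lambda/\Lambda^2$.

*Step 2: kicks decay.* Fix a kick $j\le k$ and let $s_l=s(u_l-c_j)$. We have $7\lambda\le m_j-c_j<8\lambda$. By (I3), $u_l\ge m_j-3\lambda$, so $4\lambda\le s_l\le1$ for $j<l\le k$. The gradient in this coordinate is

$$G_l=s_lv_l(j)+(B_lv_l)(j),\qquad|G_l|\le7\Gamma b_j\omega_{l,j}.$$

By (3), (8) and (10), for $j<l\le k+1$,

$$|v_l(j)-\bar v_l(j)|\le\big(|\theta_{lj}|+42\Gamma^2\delta\,\omega_{l,j}\big)b_j\le\big(|\theta_{lj}|+\tfrac18\omega_{l,j}\big)b_j.\tag{13}$$

If $j=k$, then $|\bar v_{k+1}(j)|=b_j$. If $j<k$, then

$$\bar v_{k+1}(j)=(1-\gamma_ks_k)\bar v_k(j)-\gamma_ks_k\Big[v_k(j)-\bar v_k(j)+\frac{(B_kv_k)(j)}{s_k}\Big].$$

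By (10), (12) and (13), the bracket is at most $2\Gamma b_j\omega_{k,j}$ in absolute value. Hence

$$|\bar v_{k+1}(j)|\le4\Gamma b_j\omega_{k,j}\big(1-\tfrac12\gamma_ks_k\big)\le4\Gamma b_j\omega_{k,j}(1-2\lambda\gamma_k)\le4\Gamma b_j\omega_{k+1,j}.$$

With (13), this proves (I2) at $k+1$. As in (11), it follows that $\|v_{k+1}\|^2\le C_*\eta<1$.

*Step 3: the iterate never falls far back.* Let $\Phi_l=\frac12v_l^TA'(u_l)v_l$. For $l\le k$,

$$\bar u_{l+1}-\bar u_l=\gamma_l(\eta-\Phi_l),\qquad0\le\Phi_l\le C_*\eta.\tag{14}$$

With (10), this gives $|u_{k+1}-\bar u_{k+1}|\le C_*\eta\le\lambda$.

Suppose $\bar u_{k+1}<m_{k+1}-\lambda$, and let $n\le k$ be the last index with $\bar u_n\ge m_n-\lambda$. Then $m_{k+1}=m_n$, and no kick occurs at steps $n+1,\dots,k$. For $n<l\le k$, (I2) and (9) give

$$\Phi_l\le18\Gamma^2\,\omega(t_l-t_{n+1})\sum_{j\le n}\kappa\eta\lambda\gamma_j\omega_{n+1,j}\le C_*\eta\,\omega(t_l-t_{n+1}).$$

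Thus $\bar u_n-\bar u_{k+1}\le\sum_{l=n}^k\gamma_l\Phi_l\le C_*\eta/\lambda\le\lambda$. In all cases, $\bar u_{k+1}\ge m_{k+1}-2\lambda$.

*Step 4: progress requires small steps.* Call $l\le k$ a *record* if $\bar u_{l+1}>m_l$. At a record, (14) gives $\Phi_l<\eta$ and $\bar u_l\ge m_l-\eta\delta$. Put $\tau=1/(500\Gamma\lambda)$. For a record with $t_l\ge2\tau$, let

$$J_l=\{j:\ \tau\le t_l-t_{j+1}\le2\tau\},\qquad\text{so that}\qquad\sum_{j\in J_l}\gamma_j\ge\tau-\delta\ge\tau/2 .$$

Let $j\in J_l$. By (14), $|\bar u_j-\bar u_l|\le C_*\eta/\lambda\le\lambda/2$, so $m_j\ge\bar u_j\ge m_l-\lambda\ge m_j-\lambda$. If $\gamma_j\ge\gamma_*$, step $j$ was therefore a kick.

For such a kick and $j<n\le l$, we have $u_n\le m_l+\lambda\le m_j+2\lambda$, so $4\lambda\le u_n-c_j\le10\lambda$. It follows that $s'(u_l-c_j)=1$ and $|G_n|\le61\Gamma\lambda b_j$. Hence

$$|\bar v_l(j)|\ge b_j-122\,\Gamma\lambda\tau\,b_j\ge\tfrac34b_j .$$

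For small $\eta$, we also have $|\theta_{lj}|\le\Gamma e^{-\tau/\delta}\le\frac18$. Then (13) gives $|v_l(j)|\ge b_j/2$, and so

$$\eta>\Phi_l\ge\frac{\kappa\eta\lambda}8\sum_{j\in J_l,\ \gamma_j\ge\gamma_*}\gamma_j .$$

By the choice of $\kappa$, the last sum is less than $\tau/4$. The steps in $J_l$ with $\gamma_j<\gamma_*$ thus have total size at least $\tau/4$.

The maximum $m_l$ increases only at records, and then by at most $\eta\gamma_l$. Records with $t_l<2\tau$ have total step size at most $3\tau$. For each $j$, the indices $l$ with $j\in J_l$ have total step size at most $\tau+\delta\le2\tau$. Exchanging the order of summation gives

$$m_{k+1}\le\eta\Big(3\tau+\frac4\tau\cdot2\tau\sum_{j\le k,\ \gamma_j<\gamma_*}\gamma_j\Big)\le3\eta\tau+8\kappa\Lambda\eta^{5/2}T\le\frac\ell2 .$$

This completes (I3). It also gives $|u_{k+1}|<\ell$, which completes (I1). ■

### 3.3 Arbitrary Momentum

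We turn to family (B). Let $\gamma=h/(1-\beta)$, and in this section let $\lambda=\sqrt\eta$. By (2), a coordinate with constant gradient $-\eta$ moves in $k$ steps by at most

$$2\eta\min\{hk^2,\gamma k\}.\tag{15}$$

If $\gamma\le256\eta^{3/2}$ or $h\le\eta^5$, this is less than $\ell$ for $k\le\eta^{-7/2}/600$. The functions $F_i=\eta r_i(u)$, without noise, then satisfy (P1)–(P3). From now on we assume

$$\gamma>256\,\eta^{3/2},\qquad h>\eta^5.\tag{16}$$

Under (16), we will keep $u$ exactly at zero. When momentum is large, the noise needs time to build up the required force. A clock coordinate will delay the ramp until then.

**Shaping the noise.** Run (1) on $\frac\lambda2y^2$ from zero. A unit noise at one step moves the iterate $n$ steps later by $-h\varphi_n$, where

$$\sum_{n\ge1}\varphi_nz^n=\frac{z(1+\nu-\nu z)}{1-(1+b-\mu)z+bz^2},\qquad\mu=h\lambda,\quad b=\beta-\nu\mu\in[0,1).$$

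The next lemma makes the force exactly constant after finitely many steps. It uses the pole cancellation known in control as input shaping [17].

**Lemma 3.5.** *Under (16), for small $\eta$, there are an integer $M\ge1$ and numbers $q_j\in[-1,1]$ such that*

$$\frac{h^2}2\sum_{j<k}q_j\varphi_{k-j}^2=\eta\quad(k\ge3M),\qquad h^2\sum_{j<k}|q_j|\varphi_{k-j}^2=O(\eta)\quad(k\ge0),\tag{17}$$

*and $\min\{hM^2,\gamma M\}=O(\eta^{-2})$. The implied constants are absolute.*

**Proof.** Let $\zeta=1-b$ and $S=\sum_n\varphi_n^2$. Since $\mu$ is small, the roots $\varrho_1,\varrho_2$ of $x^2-(1+b-\mu)x+b$ lie in the open unit disc. On the unit circle, $|1+\nu-\nu z|\ge1$. Parseval's identity and the variance formula for a second-order autoregression give

$$S\ge\frac{1+b}{\zeta\mu(2+2b-\mu)}\ge\frac1{2\zeta\mu}.$$

Therefore

$$q_*:=\frac{2\eta}{h^2S}\le\frac{4\eta\lambda\zeta}h=4\eta\lambda\Big(\frac1\gamma+\nu\lambda\Big)\le\frac1{32}.$$

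For $n\ge1$, the sequence $\varphi_n^2$ satisfies the third-order linear recurrence with roots $\varrho_1^2,b,\varrho_2^2$. Letting $x$ range over these three numbers, the series $\Psi(z)=\sum_n\varphi_n^2z^n$ is a polynomial of degree at most $3$ divided by $\prod_x(1-xz)$. Define the real numbers $q_j$ by

$$\sum_{j\ge0}q_jz^j=\frac{q_*\,P(z)}{1-z},\qquad P(z)=\prod_x\frac{1-x^Mz^M}{1-x^M}.$$

Then $P\Psi$ is a polynomial of degree at most $3M$, with value $S$ at $z=1$. This proves the equality in (17). Moreover,

$$q_j=q_*\ \text{ for }j\ge3M,\qquad|q_j|\le8q_*/\Pi\ \text{ for all }j,\qquad\text{where }\ \Pi=\prod_x|1-x^M| .$$

If $\Pi\ge\frac14$, then $|q_j|\le1$ and the second sum in (17) is at most $64\eta$. It remains to choose $M$.

*Strong damping, $\zeta\ge\sqrt\mu$.* Non-real roots have modulus $\sqrt b\le1-\zeta/2$. Real roots are nonnegative, and the numbers $1-\varrho_1,1-\varrho_2$ have product $\mu$ and sum $\zeta+\mu\le2\zeta$. In both cases, $|\varrho_1|,|\varrho_2|\le1-\mu/(2\zeta)$.

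Taking $M=\lceil\zeta/\mu\rceil$ gives $\Pi\ge(1-e^{-1})^3\ge\frac14$. Since $1-\beta\ge\zeta-\mu\ge\zeta/2$, we also have $\gamma M\le4/\lambda$.

*Weak damping, $\zeta<\sqrt\mu$.* The discriminant is $(\zeta+\mu)^2-4\mu\le-2\mu$. The roots are thus $\sqrt b\,e^{\pm\mathrm i\vartheta}$, with $0<\vartheta<\pi/2$ and $\sin^2\vartheta\ge\mu/2$. In particular, $\varphi_n^2\le9/\sin^2\vartheta\le18/\mu$.

Let $M$ be the smallest integer such that $M\ge64\eta\lambda/h$ and $\cos(2M\vartheta)\le0$. Then $M\le64\eta\lambda/h+5/\sqrt\mu$. By (16),

$$hM^2=O(\eta^3/h+1/\lambda)=O(\eta^{-2}).$$

The condition on the cosine gives $\Pi\ge1-b^M\ge\frac12\min\{1,M\zeta\}$. If $M\zeta\ge1$, we are done. Otherwise,

$$|q_j|\le\frac{16q_*}{M\zeta}\le\frac{64\eta\lambda}{hM}\le1,$$

and the second sum in (17) is at most

$$2\eta+3M\cdot\frac{64\eta\lambda}{hM}\cdot\frac{18h^2}\mu=O(\eta).\qquad■$$

**The functions.** The variables are a clock $w\in\mathbb R$, the coordinate $u$, and two vectors $v,v'\in\mathbb R^T$. Let $\Sigma$ be the diagonal matrix of the signs of the $q_j$, and set

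$$Q=\|v\|^2+\|v'\|^2,\qquad Q_0=\tfrac12\big(\|v\|^2-\|v'\|^2\big),$$

$$Q_1=\tfrac12v^T\Sigma v-\tfrac12v'^T\Sigma v'+v^T\Sigma v',\qquad Q_2=Q_0-\langle v,v'\rangle .$$

Both $|Q_1|$ and $|Q_2|$ are at most $Q/\sqrt2$.

Let $w_*$ be the value of (15) at $k=3M$. Lemma 3.5 gives $\eta w_*=O(1)$. Fix a smooth function $\phi$ with values in $[0,1]$, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Define $W$ by $W(0)=0$ and

$$W'(w)=-\eta\rho(w-w_*)-15\,\phi(w-w_*).$$

With $G=4(1-\rho)$, let

$$F_i=W(w)+\big(1-\rho(w-w_*)\big)\Big[\eta r_i(u)+s(u)\rho(Q/2)Q_1\Big]+\rho(Q/4)\big[\lambda Q_0+G(Q)Q_2\big].\tag{18}$$

The noise at step $j$ is $\pm\sqrt{|q_j|}$ in the $j$-th coordinate of $v$, with independent fair signs.

**Lemma 3.6.** *The functions (18) satisfy (P1) and (P2). With this noise, $u_k=0$ for all $k<T$, so (P3) holds.*

**Proof.** Every term involving $(v,v')$ vanishes for $Q\ge8$. Also $|\eta r_i|\le3$ and $\inf W\ge-\eta(w_*+2)-45$. This gives (P1).

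For (P2), we distinguish three ranges of $w$. If $w\le w_*+1$, then $\partial_wF_i=W'\le-\eta$. If $w_*+1\le w\le w_*+2$, the first bracket in (18) is at most $7$ in absolute value, so $\partial_wF_i\le-15+14=-1$.

Now let $w\ge w_*+2$ and $u\notin E_i$. Then

$$|\partial_uF_i|\ge\eta-\rho(Q/2)\,Q,$$

which is at least $\eta/2$ if $Q\le\eta/2$ or $Q\ge4$. For the remaining values of $Q$, we differentiate in $(v,v')$ along the vector field $X=(v-v',\,-v-v')$. Direct computation gives

$$\|X\|^2=2Q,\qquad XQ_0=Q,\qquad XQ_1=0,\qquad XQ_2=2Q,\qquad XQ=4Q_2 .$$

For $Q<4$, it follows that

$$XF_i=\lambda Q+2G(Q)Q+4G'(Q)Q_2^2+2s(u)\rho'(Q/2)Q_1Q_2 .$$

The last term vanishes unless $Q\ge2$. In that case, its absolute value is at most $2Q^2\le8Q=2G(Q)Q$. Since $G'\ge0$, we obtain $XF_i\ge\lambda Q$. For $\eta/2<Q<4$, this yields $\|\nabla F_i\|\ge\lambda\sqrt{Q/2}\ge\eta/2$, and (P2) follows.

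It remains to follow the run. At a point with $u=0$, $v'=0$ and $\|v\|<1$,

$$\partial_wF_i=W'(w),\qquad\nabla_vF_i=\lambda v,\qquad\nabla_{v'}F_i=0,$$

$$\partial_uF_i=\big(1-\rho(w-w_*)\big)\big(\tfrac12v^T\Sigma v-\eta\big).$$

We show by induction that all queries are of this form. As long as this holds, $v'$ stays zero and the $j$-th entry of $v_k$ is $\pm h\sqrt{|q_j|}\,\varphi_{k-j}$ for $j<k$. By (17), $\|v_k\|^2=O(\eta)<1$.

For $k<3M$, the bound (15) gives $w_k\le w_*$, so the first factor of $\partial_uF_i$ vanishes. For $k\ge3M$, the second factor vanishes by (17). The coordinate $u$ thus never receives a nonzero gradient, and it stays at zero. ■

This completes the proof of Theorem 3.2.

### 3.4 Offline versus Online Acceleration

He [9] proves that an online method with extrapolated queries achieves $\mathbb E\|\nabla f\|\le\varepsilon$ with $\tilde O(\varepsilon^{-3-1/p})$ stochastic gradients. He assumes that $f$ is bounded below, with Lipschitz gradient and Lipschitz $p$-th derivative. His oracle is unbiased, has bounded variance, and its law depends only on the query point.

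Our noise may depend on time and on the past. For the iterations (1), this difference can be removed at the price of a larger dimension:

1. Each step uses two fair signs, one for the main noise and one for the padding. In Section 3.3, add padding noise of size $1$.
2. Use a separate padding coordinate for each possible sequence of earlier signs together with the current main sign.
3. Since $H_n>0$ in (2), the padding entries of $y_k$ then determine $k$ and the whole history.

The law of the noise is now a function of the query point, and we set the noise to zero at all other points. The proofs above hold for every sequence of signs, so they are unchanged.

**Corollary 3.7.** *Let $p\ge3$. Consider $\mathcal F_p$ in unrestricted dimension, with unbiased oracles whose noise is bounded by $\sigma$ and has a law depending only on the query point. Among iterations (1) in family (A) or (B), followed by any offline scheme, the best worst-case complexity for achieving $\mathbb E\|\nabla f\|\le\varepsilon$ is $\Theta(\varepsilon^{-7/2})$. Averaged heavy-ball iterates attain it. On the same problems, the online method of [9] needs only $\tilde O(\varepsilon^{-3-1/p})$ stochastic gradients.*

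The lower bound persists if the offline scheme is given $f$ exactly on the whole slab $|u|<\ell$. Better gradient estimates, function values or higher derivatives at the checkpoints therefore do not help.

The theorem does not cover methods that combine varying parameters with unbounded momentum memory, nor coordinate-wise methods such as Adam. Our noise is anisotropic, and the construction of Section 3.3 relies on exact cancellation. Whether isotropic noise allows a better offline rate remains open.

## 4 Conclusion

We determined the worst-case rate of offline acceleration on high-dimensional non-convex problems with bounded noise, for SGD with either adaptive bounded steps and bounded momentum memory, or a bounded constant step and any constant momentum. The best rate over these methods is $\varepsilon^{-7/2}$ once the Hessian is Lipschitz, and further smoothness does not improve it. Adaptive weights can still improve constants, or help on particular problems as in the experiments of [16]. A better worst-case exponent requires changing the points at which gradients are evaluated.
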